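# The Largest Entropy in the Fano Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Han and Verdú freed the Fano inequality from its equiprobability assumption by replacing $\log M$ with the Rényi entropy of infinite order, and they showed that the Shannon entropy cannot be used instead. We find the largest entropy that can. If two discrete random variables agree with probability $0<p<1$, then $I(X;Y)\ge pR_\alpha(X)-h(p)$, where $R_\alpha$ is the Rényi entropy of order $\alpha=\ln(1-p)/(p+\ln(1-p))$. If $h(p)$ is relaxed to $\log 2$, the single order $\ln 4/(\ln 4-1)=3.588\ldots$ serves for every $p$. Both choices are optimal: a functional that is additive, does not increase under mappings, and equals $\log M$ in the equiprobable case can be used if and only if it never exceeds the Rényi entropy in question. We give the corresponding optimal bounds in terms of both marginals and in binary-divergence form, and we extend the one-marginal bounds to estimation on general alphabets. For $1<\alpha<\infty$, the least mutual information compatible with a given error probability and a given $R_\alpha(X)$ is reduced to a one-dimensional minimization.

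**Index Terms**—Fano inequality, mutual information, Rényi entropy, hypothesis testing, rate-distortion function.

## I. The Han–Verdú Inequality

Many converse proofs rest on a bound that turns the probability of agreement of two random variables into mutual information. The Fano inequality does this when one of them is equiprobable on $M$ values. Han and Verdú removed that assumption as follows. Throughout, logarithms are natural, $h$ is the binary entropy, and $d$ is the binary divergence.

*Theorem 1 ([1, Theorems 3–5]):* Let $X$ and $Y$ take values on the same countable set, and write

$$p=P[X=Y],\qquad \bar p=\sum_\omega P_X(\omega)P_Y(\omega),\qquad R_\infty(X)=-\log\max_\omega P_X(\omega).$$

If $p>0$, then

$$I(X;Y)\ \ge\ d(p\|\bar p)\ \ge\ p\log\frac1{\bar p}-h(p)\ \ge\ pR_\infty(X)-h(p).\tag{1}$$

*Proof:* The first inequality is data processing with the indicator of $\{x=y\}$. The second discards a nonnegative term. The third holds because $\bar p\le\max_\omega P_X(\omega)$. □

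The last bound in (1) sees only the largest atom of $X$. It uses the smallest of the Rényi entropies

$$R_\alpha(X)=R_\alpha(P_X)=\frac1{1-\alpha}\log\sum_\omega P_X^\alpha(\omega),$$

and it becomes false if the Shannon entropy is substituted [1]. In fact it becomes false with any fixed order $1<\alpha<\infty$. To see this, write $\alpha'=\alpha/(\alpha-1)$. Let $Y$ be a constant that $X$ equals with probability $p$, and spread the rest of the probability evenly over $N$ other values. Then $I(X;Y)=0$, while $R_\alpha(X)\to\alpha'\log(1/p)$ as $N\to\infty$, and $\alpha'p\log(1/p)>h(p)$ for small $p$.

This example needs small $p$, whereas in a converse proof $p$ is often close to 1. We therefore ask: *for a given $p$, what is the largest entropy that can stand in the place of $R_\infty$ in (1)?* To state the answer, define for $0<u<1$

$$L(u)=\frac1u\log\frac1{1-u},\qquad \alpha(u)=\frac{L(u)}{L(u)-1},\qquad \beta(u)=\frac{2L(u)}{2L(u)-1}.$$

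Thus $\alpha(u)'=L(u)$ and $\beta(u)'=2L(u)$. Since $L(u)=\sum_{k\ge0}u^k/(k+1)$, the function $L$ increases from 1 to $\infty$, and $L(u)<1/(1-u)$. Hence $\alpha(u)$ decreases from $\infty$ to 1, and $\beta(u)$ decreases from 2 to 1.

| $u$ | 0.1 | 0.5 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $\alpha(u)$ | 19.65 | 3.589 | 1.988 | 1.642 | 1.274 |
| $\beta(u)$ | 1.903 | 1.564 | 1.331 | 1.243 | 1.120 |

Section II shows that for $0<p<1$ the entropy $R_\infty$ can be replaced by $R_{\alpha(p)}$. Likewise, $\log(1/\bar p)$, which is a quantity of order 2, can be replaced by its counterpart of order $\beta(p)$. With $\log2$ in place of $h(p)$, the fixed orders

$$\alpha_0=\alpha(\tfrac12)=\frac{\log4}{\log4-1},\qquad \beta_0=\beta(\tfrac12)=\frac{\log16}{\log16-1}$$

work for all $p$. Section III shows that these choices are the largest possible, whether or not the competing entropy is of Rényi type. Section IV treats error probability in testing and estimation.

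When all of $P_X$ is known, the least mutual information is given in parametric form by Erokhin [2]; see also [3], [4]. The explicit lower bound on Erokhin's function in [5, Theorem 1] has a correction term that grows with the entropy of the source. Finite Rényi orders appear in the Fano-type inequalities of [6]–[8], but there the conditional entropy or the mutual information is itself of Rényi type. The extensions of the last bound in (1) given in [9]–[11] keep the Shannon mutual information and describe the prior by its largest atom or its largest ball probability. We know of no earlier treatment of the question above.

## II. Mutual-Information Lower Bounds of Finite Order

In this section $X$ and $Y$ take values on the same countable set, and $p=P[X=Y]>0$. For $\beta>1$ and distributions $P,Q$ with overlapping supports, let

$$C_\beta(P,Q)=\frac1{1-\beta}\log\sum_\omega\big(P(\omega)Q(\omega)\big)^{\beta/2}.$$

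Then $C_\beta(P,P)=R_\beta(P)$ and $C_2(P_X,P_Y)=\log(1/\bar p)$. We use two variational formulas of a familiar kind (cf. [12]), valid for $\alpha,\beta>1$:

$$R_\alpha(P)=\min_S\{H(S)+\alpha'D(S\|P)\},\tag{2}$$

$$C_\beta(P,Q)=\min_S\Big\{H(S)+\frac{\beta'}2\big[D(S\|P)+D(S\|Q)\big]\Big\}.\tag{3}$$

When finite, the expressions in braces equal

$$\frac1{\alpha-1}\sum S\log\frac S{P^\alpha}\qquad\text{and}\qquad\frac1{\beta-1}\sum S\log\frac S{(PQ)^{\beta/2}}.$$

So the formulas follow from the log-sum inequality, with minimizers proportional to $P^\alpha$ and $(PQ)^{\beta/2}$. They show that $C_\beta$ is nonincreasing in $\beta$, and that

$$C_{\beta(u)}(P,Q)\ge R_{\alpha(u)}(P),\tag{4}$$

with equality when $Q$ is proportional to $P^{\alpha(u)}$.

We first bound the information carried by a binary random variable. For $0\le w\le1$ and $0<u<1$, put

$$\pi(w\|u)=w\log\frac wu-w+u\ \ge 0,\qquad f_u(w)=d(w\|u)-L(u)\,\pi(w\|u).$$

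*Lemma 1:* Let $X$ be any random variable, and let $B$ be binary with $P[B=1]=t\in(0,1)$. Let $S$ be the distribution of $X$ given $B=1$. For $0<u<1$,

$$I(X;B)\ge tL(u)\,D(S\|P_X)-f_u(t).\tag{5}$$

*Proof:* We claim that $f_u\ge0$ on $[0,1]$. We have $f_u(0)=f_u(u)=f_u'(u)=0$ and

$$wf_u''(w)=\frac1{1-w}-L(u).$$

Thus $f_u$ is concave on $[0,w_0]$ and convex on $[w_0,1]$, where $w_0=1-1/L(u)$ lies in $(0,u)$. On $[w_0,1]$ it lies above its tangent at $u$, so it is nonnegative. On $[0,w_0]$ it is concave with nonnegative endpoint values. This proves the claim.

Now let $W=P[B=1|X]$. Then $E[W]=t$, and $W/t$ is the density of $S$ with respect to $P_X$. Therefore

$$E[d(W\|u)]=I(X;B)+d(t\|u),\qquad E[\pi(W\|u)]=tD(S\|P_X)+\pi(t\|u),$$

and (5) is the inequality $E[f_u(W)]\ge0$. □

The pointwise comparison used here is the method of functional domination; see [13]. At $u=t$, the lemma improves the obvious bound $I(X;B)\ge tD(S\|P_X)$ by the factor $L(t)$. Through (2) and (3), this factor becomes a Rényi order.

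*Theorem 2:* If $t,u\in(0,1)$ and $t\le p$, then

$$I(X;Y)\ge tR_{\alpha(u)}(X)-h(t)+p\,h(t/p)-f_u(t),\tag{6}$$

$$I(X;Y)\ge tC_{\beta(u)}(P_X,P_Y)-h(t)+p\,h(t/p)-2f_u(t).\tag{7}$$

*Proof:* For any binary $B$ with $P[B=1]=t$, expanding $I(X;Y,B)$ in two ways gives

$$I(X;Y)=I(X;Y|B)+I(X;B)+I(Y;B)-h(t)+H(B|X,Y).\tag{8}$$

Let $B$ be the product of $1\{X=Y\}$ and an independent Bernoulli variable of mean $t/p$. Then $H(B|X,Y)=p\,h(t/p)$. Given $B=1$, the variables $X$ and $Y$ coincide and have a common distribution $S$. Hence $I(X;Y|B)\ge tH(S)$.

For (6), apply Lemma 1 to $I(X;B)$, discard $I(Y;B)$, and use (2). For (7), apply Lemma 1 to both terms and use (3). □

Since $f_u(u)=0$, the last terms of (6) and (7) vanish when $t=u$. Three choices of the parameters are of interest. The first gives a bound in divergence form.

*Theorem 3:* Let $0<q<p<1$ and $\kappa=(p-q)/(1-q)$. Suppose that $C_{\beta(\kappa)}(P_X,P_Y)\ge\log(1/q)$, which is the case if $R_{\alpha(\kappa)}(X)\ge\log(1/q)$. Then

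$$I(X;Y)\ge d(p\|q).$$

*Proof:* The second condition implies the first by (4). Take $t=u=\kappa$ in (7). Since $p-\kappa=q(1-\kappa)$ and $1-\kappa=(1-p)/(1-q)$,

$$\kappa\log\frac1q-h(\kappa)+p\,h(\kappa/p)=p\log\frac pq+(1-p)\log(1-\kappa)=d(p\|q).\qquad\square$$

As $\beta(\kappa)<2$, the choice $q=\bar p$ is allowed whenever $\bar p<p<1$, and it recovers the first bound in (1). The choice $q=1/M$ shows that for $1/M<p<1$ the original Fano bound

$$I(X;Y)\ge\log M-(1-p)\log(M-1)-h(p)$$

holds for every discrete $X$ with $R_{\alpha(\kappa)}(X)\ge\log M$, whatever the size of its alphabet.

The second choice strengthens the other two bounds in (1).

*Theorem 4:* If $0<u<1$ and $p\ge u$, then

$$I(X;Y)\ \ge\ uC_{\beta(u)}(P_X,P_Y)-h(u)\ \ge\ uR_{\alpha(u)}(X)-h(u).$$

In particular, this holds with $u=p$ when $p<1$.

*Proof:* Take $t=u$ in (7), discard $p\,h(u/p)$, and use (4). □

The ratio $R_{\alpha(p)}/R_\infty$ can be arbitrarily close to $L(p)$, as the source in Section I shows. The possible gain in the leading term is therefore unbounded as $p\to1$. For a more ordinary example, let $X$ consist of $n$ independent bits of bias $0.11$, and let $p=0.99$. Then $R_\infty(X)\approx0.117n$ is replaced by $R_{\alpha(p)}(X)\approx0.296n$, while $H(X)\approx0.347n$.

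The third choice removes the dependence of the order on $p$.

*Theorem 5:* For every $0<p\le1$,

$$I(X;Y)\ \ge\ pC_{\beta_0}(P_X,P_Y)-\log2\ \ge\ pR_{\alpha_0}(X)-\log2.$$

*Proof:* By (4), only the first inequality needs proof. If $p=1$, it follows from $I(X;Y)=H(X)\ge R_{\beta_0}(X)$. If $\frac12\le p<1$, it follows from Theorem 4 because $\beta(p)\le\beta_0$.

If $p<\frac12$, take $t=p$ and $u=\frac12$ in (7). The amount subtracted is

$$h(p)+2f_{1/2}(p)=\log2+d(p\|\tfrac12)-2L(\tfrac12)\,\pi(p\|\tfrac12).$$

Both $d(w\|\frac12)$ and $\pi(w\|\frac12)$ vanish together with their first derivatives at $w=\frac12$. Their second derivatives are $1/(w(1-w))$ and $1/w$, and the former is at most twice the latter on $(0,\frac12]$. Hence $d(p\|\frac12)\le2\pi(p\|\frac12)$. Since $L(\frac12)>1$, the amount subtracted is at most $\log2$. □

## III. The Largest Admissible Entropy

To show that these bounds cannot be improved, we allow a wide class of competitors. An *entropy* is a real function $\Phi$ of strictly positive distributions on finite sets such that:

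a) $\Phi(U_M)=\log M$, where $U_M$ is equiprobable on $M$ points;

b) $\Phi(P_1\times P_2)=\Phi(P_1)+\Phi(P_2)$;

c) $\Phi$ does not increase when a distribution is replaced by its image under a surjective mapping.

No continuity is assumed. The class contains the Rényi entropies and their mixtures. It also contains every entropy in the sense of Gour and Tomamichel [14], because an image of $P$ majorizes $P$.

A *pair entropy* is a real function $\Phi(P,Q)$ of two strictly positive distributions on the same finite set, with the analogous properties. That is, $\Phi(U_M,U_M)=\log M$, the function is additive over products of pairs, and it does not increase when one mapping is applied to both arguments. An entropy is a pair entropy that ignores its second argument. Each $C_\beta$ with $\beta>1$ is a pair entropy, since

$$\big((a_1+a_2)(b_1+b_2)\big)^{\beta/2}\ge\big(\sqrt{a_1b_1}+\sqrt{a_2b_2}\big)^\beta\ge(a_1b_1)^{\beta/2}+(a_2b_2)^{\beta/2}.$$

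In this section $(X,Y)$ ranges over pairs whose marginals have the same finite support, and $p=P[X=Y]$.

The next lemma shows that if a pair entropy exceeds $C_{\beta(u)}$ anywhere, then the excess is already visible on distributions with one heavy atom. Its first step is a large-sample comparison of the kind used to characterize additive divergences in [15]. For $0<t\le m\le1$, write

$$j(t,m)=h(t)-m\,h(t/m).$$

*Lemma 2:* Let $0<u<1$, and let $\Phi$ be a pair entropy with $\Phi(P,Q)>C_{\beta(u)}(P,Q)$ for some $(P,Q)$. Then there are strictly positive distributions $\tilde P,\tilde Q$ on a finite set, and a point $*$ of that set, such that $a=\tilde P(*)>u$, $b=\tilde Q(*)>u$, and

$$u\,\Phi(\tilde P,\tilde Q)>j(u,a)+j(u,b).\tag{9}$$

*Proof:* Put $L=L(u)$, and let $\Omega$ be the alphabet of $P$ and $Q$. By (3) and continuity, some distribution $S$ with rational probabilities satisfies

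$$\Phi(P,Q)>H(S)+L\,D(S\|P)+L\,D(S\|Q).\tag{10}$$

For $n$ a multiple of their denominators, let $T\subset\Omega^n$ be the type class of $S$. The standard estimates [16] are

$$\log|T|\le nH(S),\qquad -\log P^n(T)=nD(S\|P)+O(\log n),$$

and likewise for $Q$.

Let $P_1,Q_1$ be the images of $P^n,Q^n$ under the mapping that collapses $T$ to a point $*$. Put $a_1=P_1(*)$ and $b_1=Q_1(*)$. Consider the mapping that sends $(\tau,*)$ to $\tau$ and $(\tau,x)$ to $x$, for $\tau\in T$ and $x\in\Omega^n\setminus T$. Since $P^n$ and $Q^n$ are both constant on $T$, it carries $U_{|T|}\times P_1$ to $P^n$ and $U_{|T|}\times Q_1$ to $Q^n$. Hence

$$n\Phi(P,Q)\le\log|T|+\Phi(P_1,Q_1).$$

Together with (10), this gives, for $n$ large enough,

$$\Phi(P_1,Q_1)>L\log\frac1{a_1b_1}.\tag{11}$$

Fix such an $n$. Since $\Phi$ vanishes on a one-point set, (11) implies $a_1,b_1<1$.

Next we take roots. Let $P_k$ give mass $a_1^{1/k}$ to $*$ and be proportional to $P_1$ elsewhere. Define $Q_k$ in the same way from $Q_1$. The mapping that sends a $k$-tuple to its first entry different from $*$, or to $*$ if there is none, carries $(P_k)^k$ to $P_1$ and $(Q_k)^k$ to $Q_1$. Hence

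$$k\,\Phi(P_k,Q_k)\ge\Phi(P_1,Q_1).\tag{12}$$

On the other hand, $j(u,1)=0$, and $\partial j(u,m)/\partial m=\log(1-u/m)$ equals $-uL$ at $m=1$. Therefore

$$\lim_{k\to\infty}k\big[j(u,a_1^{1/k})+j(u,b_1^{1/k})\big]=uL\log\frac1{a_1b_1}.$$

By (11) and (12), the pair $(\tilde P,\tilde Q)=(P_k,Q_k)$ has the required properties for large $k$. □

*Theorem 6:* Let $\Phi$ be an entropy and let $0<u<1$. The following are equivalent.

1) $\Phi(P)\le R_{\alpha(u)}(P)$ for all $P$.

2) $I(X;Y)\ge p\,\Phi(P_X)-h(p)$ whenever $p=u$.

3) $I(X;Y)\ge d(p\|q)$ whenever $q=\exp(-\Phi(P_X))<1$ and $(p-q)/(1-q)=u$.

The same equivalence holds for a pair entropy, with $\Phi(P_X,P_Y)$ in place of $\Phi(P_X)$ and with 1) replaced by $\Phi\le C_{\beta(u)}$.

*Proof:* By (4) and its equality case, an entropy satisfies $\Phi\le R_{\alpha(u)}$ if and only if it satisfies $\Phi\le C_{\beta(u)}$ as a pair entropy. It is therefore enough to treat pair entropies. Theorems 4 and 3 show that 1) implies 2) and 3).

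Suppose that 1) fails, and take $\tilde P,\tilde Q,a,b$ from Lemma 2. For an integer $M$ and $0<t<\min\{a,b\}$, let $B$ be Bernoulli with mean $t$, and define $(X,Y)$ as follows.

- Given $B=1$, let $X=Y=(U,*)$, where $U$ has distribution $U_M$.
- Given $B=0$, let $X$ and $Y$ be independent, with distributions
$$U_M\times\frac{\tilde P-t\delta_*}{1-t}\qquad\text{and}\qquad U_M\times\frac{\tilde Q-t\delta_*}{1-t},$$
where $\delta_*$ is the unit mass at $*$.

The marginals are $U_M\times\tilde P$ and $U_M\times\tilde Q$. So, for every $t$,

$$\Phi(P_X,P_Y)=\log M+\Phi(\tilde P,\tilde Q).\tag{13}$$

The probability of agreement is continuous in $t$ and satisfies $t\le p\le t+1/M$. Given any sequence $p_M\to u$, we can therefore choose, for large $M$, a value $t\in[p_M-1/M,p_M]$ for which $p=p_M$.

We now evaluate the terms of (8):

$$I(X;Y|B)=t\log M\le p\log M,\qquad I(X;B)=j(t,a),\qquad I(Y;B)=j(t,b),$$

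$$H(B|X,Y)\le H(B\,|\,1\{X=Y\})=p\,h(t/p).$$

As $M\to\infty$, both $t$ and $p$ tend to $u$. By (8), (13) and (9),

$$\limsup_{M\to\infty}\big[I(X;Y)-p\,\Phi(P_X,P_Y)+h(p)\big]\le j(u,a)+j(u,b)-u\,\Phi(\tilde P,\tilde Q)<0.\tag{14}$$

The choice $p_M=u$ shows that 2) fails. For 3), let $q_M=\exp(-\Phi(P_X,P_Y))$, which tends to 0 by (13), and choose $p_M=u+(1-u)q_M$. Since $d(p\|q)\ge p\log(1/q)-h(p)$, inequality (14) shows that 3) fails as well. □

In particular, Theorem 6 characterizes every Rényi entropy of order $1<\alpha<\infty$. It is the largest entropy that satisfies the Fano inequality at the agreement probability $p$ solving $L(p)=\alpha'$. For example, for $0<p<1$ the order-2 entropy can be used in (1) exactly when $p\ge0.7968\ldots$. For bounds that must hold at all $p$ simultaneously, we obtain the following.

*Theorem 7:* An entropy satisfies $I(X;Y)\ge p\,\Phi(P_X)-\log2$ for all pairs if and only if $\Phi\le R_{\alpha_0}$. It satisfies $I(X;Y)\ge p\,\Phi(P_X)-h(p)$ for all pairs if and only if $\Phi\le R_\infty$. For pair entropies, the corresponding conditions are $\Phi\le C_{\beta_0}$ and $\Phi\le C_2$.

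*Proof:* Sufficiency follows from Theorems 5 and 1, the case $p=0$ being trivial. For necessity in the first statement, apply Theorem 6 at $u=\frac12$, where $h(u)=\log2$. For the second, apply it at every $u$ and let $u\to0$. □

Thus the last two bounds in (1) are optimal only when one entropy must serve for every $p$ and the term $h(p)$ is kept.

## IV. Rényi Entropy and Error Probability

Let the hypothesis $X$ take countably many values, with prior probabilities $q_i$. Let the observation $Z$ have distribution $Q_i$ when $X=i$, and let $\epsilon_{X|Z}$ be the minimum probability of error. The next result strengthens [1, Theorem 8], where the denominator is $R_\infty(X)$.

*Theorem 8:* If $X$ is not deterministic, then

$$\epsilon_{X|Z}\ \ge\ 1-\frac{I(X;Z)+\log2}{R_{\alpha_0}(X)}\ \ge\ 1-\frac{\sum_{i,j}q_iq_jD(Q_i\|Q_j)+\log2}{R_{\alpha_0}(X)}.$$

The first inequality is false in general if $R_{\alpha_0}$ is replaced by any entropy that exceeds it at even one distribution.

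*Proof:* Apply Theorem 5 to $X$ and its maximum a posteriori estimate, and use data processing. The second inequality follows from the convexity of divergence, as in [1].

If an entropy $\Phi$ exceeds $R_{\alpha_0}$ somewhere, Theorem 6 gives a pair with $p=\frac12$ and $I(X;Y)+\log2<\frac12\Phi(P_X)$. With $Z=Y$, the proposed lower bound exceeds $\frac12$, whereas $\epsilon_{X|Z}\le\frac12$. □

The same orders apply when exact agreement is replaced by any other criterion of success.

*Theorem 9:* Let $X$ and $Y$ take values in standard Borel spaces, and let $A$ be a measurable set with $p=P[(X,Y)\in A]>0$. Write $A_y=\{x:(x,y)\in A\}$. Let $\mu$ be a measurable function with values in $[0,1]$ such that

$$P_X(A_y)\le\mu(x)\quad\text{for all }(x,y)\in A.\tag{15}$$

Then the statements about $R_\alpha(X)$ in Theorems 2–5 remain true when $R_\alpha(X)$ is replaced by

$$G_\alpha=\frac1{1-\alpha}\log E\big[\mu(X)^{\alpha-1}\big].$$

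*Proof:* Replacing $\mu$ by $\max\{\mu,\delta\}$ and letting $\delta\to0$, we may assume in proving (6) that $\mu$ is bounded away from 0. Define $B$ as in the proof of Theorem 2, using the indicator of $A$. Let $\sigma$ be the distribution of $(X,Y)$ given $B=1$, with marginals $S$ and $S'$. Then $D(S\|P_X)\le\log(1/t)$ is finite, and $I(X;Y|B)\ge tD(\sigma\|S\times S')$.

We use twice the Donsker–Varadhan inequality

$$D(\rho_1\|\rho_2)\ge\int\log\psi\,d\rho_1-\log\int\psi\,d\rho_2.$$

By (15), $\int_{A_y}\mu^{-1}dP_X\le1$ for each $y$. Since $\sigma(A)=1$, the choice $\psi=1_A/\mu$ gives

$$D(\sigma\|S\times S')+D(S\|P_X)=D(\sigma\|P_X\times S')\ge\int\log\frac1\mu\,dS.$$

With $\alpha=\alpha(u)$, so that $L(u)-1=1/(\alpha-1)$, the choice $\psi=\mu^{\alpha-1}$ gives

$$\int\log\frac1\mu\,dS+(L(u)-1)D(S\|P_X)\ge G_\alpha.$$

Hence $D(\sigma\|S\times S')+L(u)D(S\|P_X)\ge G_\alpha$. Identity (8) and Lemma 1 now give (6) with $G_{\alpha(u)}$.

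The counterparts of Theorems 3 and 4 follow by the same choices of $t$ and $u$ as before. For Theorem 5, take $u=\frac12$, note that $h(t)+f_{1/2}(t)\le h(t)+d(t\|\frac12)=\log2$, and let $t\uparrow p$. □

The constant choice $\mu=\sup_yP_X(A_y)$ returns the bound $I(X;Y)\ge d(p\|\mu)$ for $0<\mu<p<1$, which underlies the generalized Fano inequalities of [9]–[11]. Theorem 9 allows this supremum to be replaced by an average under the prior.

For estimation within distance $r$, one may take for $\mu(x)$ the prior probability of the closed ball of radius $2r$ about $x$. Consider the prior density $\gamma x^{\gamma-1}$ on $(0,1)$, with $0<\gamma<1$. The constant choice yields only $\gamma\log(1/r)+O(1)$ as $r\to0$. The ball probability, however, is $O(rx^{\gamma-1})$ uniformly in $x$, so $G_\alpha\ge\log(1/r)-O(1)$ as soon as $\gamma\alpha'>1$.

We close by finding the tightest bound in terms of an arbitrary order $1<\alpha<\infty$, including the orders below $\alpha(p)$. For $R>0$ and a parameter $0<p<1$, define

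$$F_\alpha(R,p)=\inf\{I(X;Y):\ R_\alpha(X)\ge R,\ P[X=Y]\ge p\},$$

where $X$ and $Y$ take values on a countable set. With $\nu=\exp(-R/\alpha')$, the entropy constraint reads $\|P_X\|_\alpha\le\nu$.

If $p\le\nu$, then $F_\alpha(R,p)=0$. Indeed, give $X$ atoms of masses $p-\delta$ and $2\delta$, and spread the rest thinly. The norm constraint holds for small $\delta$. Let $Y$ equal the second atom when $X$ does, and the first atom otherwise. Then $P[X=Y]=p+\delta$ and $I(X;Y)=h(2\delta)\to0$.

For the remaining case we need Erokhin's function in a variational form. For a nonnegative summable vector $V$, let

$$\mathcal E(V)=\sup_{\eta>0}\Big\{g_\eta(p)-\sum_ig_\eta(V_i)\Big\},\qquad g_\eta(v)=\int_0^v\log^+\frac s\eta\,ds.\tag{16}$$

Suppose that $V_1\ge V_2\ge\cdots$ and $V_1<p<\sum_iV_i$. The expression in braces vanishes for $\eta\ge p$. For $\eta<p$, its derivative has the sign of $\sum_i(V_i-\eta)^++\eta-p$. This quantity is positive near 0, nonincreasing on $(0,V_1]$, and negative on $[V_1,p)$. The supremum is therefore attained at any $\eta>0$ such that, for some $K$,

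$$V_K\ge\eta\ge V_{K+1},\qquad\sum_{i\le K}V_i=p+(K-1)\eta.\tag{17}$$

Such an $\eta$ exists, and substitution gives

$$\mathcal E(V)=p\log p+(K-1)\eta\log\eta-\sum_{i\le K}V_i\log V_i.\tag{18}$$

Erokhin's theorem ([2]; see also [5, (40)–(41)]) states that when such a $V$ is the distribution of $X$, (18) is the minimum of $I(X;Y)$ subject to $P[X=Y]\ge p$.

Finally, for $0<a\le m$, consider the vector with $\lfloor m/a\rfloor$ entries equal to $a$ and one further entry that brings the sum to $m$. It majorizes every nonnegative vector of sum $m$ with entries at most $a$. Its $\alpha$-norm increases continuously and strictly from 0 to $m$ as $a$ increases. For $m>\nu$, let $W_m$ be the vector of this form with sum $m$ and norm $\nu$.

*Theorem 10:* If $1<\alpha<\infty$ and $\nu<p<1$, then

$$F_\alpha(R,p)=\inf_{p<m\le1}\mathcal E(W_m).$$

*Proof:* Let $P$ be a distribution, arranged in decreasing order, with $\|P\|_\alpha\le\nu$. Then $P_1<p$, so $P$ satisfies (17) for some $K$ and $\eta$. Consider the compact set of vectors in $[\eta,\infty)^K$ with the same sum and the same $\alpha$-norm as $(P_1,\ldots,P_K)$. All of them, once sorted, satisfy (17) with this $K$ and $\eta$. Let $V$ maximize $\sum V_i\log V_i$ on this set. By (18), $\mathcal E(V)\le\mathcal E(P)$.

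We claim that $V$ has no three entries with $v_1>v_2\ge v_3>\eta$. Suppose it does, and put $z_i=v_i^{\alpha-1}$. By the implicit function theorem, we can move these entries while preserving their sum and their $\alpha$-norm, with velocities

$$\dot v_1=-\frac{z_2-z_3}{z_1-z_2},\qquad\dot v_2=\frac{z_1-z_3}{z_1-z_2},\qquad\dot v_3=-1.$$

For small positive times we have $v_1>v_2>v_3>\eta$. The derivative of $\sum v_i\log v_i$ is then

$$\frac{(z_1-z_3)\log z_2-(z_2-z_3)\log z_1-(z_1-z_2)\log z_3}{(\alpha-1)(z_1-z_2)},$$

which is positive by strict concavity of the logarithm. This contradicts the choice of $V$.

Consequently, the entries of $V$ above $\eta$ are all equal, except possibly the smallest. By (17) and (18), deleting the entries equal to $\eta$ leaves $\mathcal E$ unchanged. The vector that remains has the form $(a,\ldots,a,b)$ with $b\le a$. It has sum $m\in(p,1]$ and norm at most $\nu$, so it is majorized by $W_m$. Each $g_\eta$ is convex and vanishes at 0, so (16) gives $\mathcal E(W_m)\le\mathcal E(P)$. With Erokhin's theorem, this proves the lower bound.

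For the upper bound, fix $m\in(p,1]$ and $p/m<\lambda<1$. Complete $\lambda W_m$ to a distribution $P$ by adding $N$ equal atoms. For large $N$ we have $\|P\|_\alpha\le\nu$, and the new atoms lie below the level $\eta$ of $\lambda W_m$ in (17). Hence

$$F_\alpha(R,p)\le\mathcal E(P)=\mathcal E(\lambda W_m).$$

By (17), that level lies between $(\lambda m-p)/n$ and $p$, where $n$ is the number of entries of $W_m$. As $\lambda\to1$, the supremum in (16) may therefore be confined to a fixed compact subinterval of $(0,\infty)$. It follows that $\mathcal E(\lambda W_m)\to\mathcal E(W_m)$. □

Vectors of the form $(a,\ldots,a,b)$ are the known extremals when Shannon entropy is compared with a Rényi entropy [17], [18], which is the error-free case of this problem. Once errors are allowed, the source may also set aside a mass $1-m$ in atoms too small to be worth reproducing.

The order $\alpha(p)$ marks the point at which a large equiprobable source ceases to be extremal. Fix $p$. If $\alpha>\alpha(p)$, then Theorem 3 and the $M$-ary symmetric channel give $F_\alpha(\log M,p)=d(p\|1/M)$ for all large $M$. If $\alpha<\alpha(p)$, apply the construction in the proof of Theorem 6 to $\Phi=R_\alpha$, with an equiprobable factor of size $\lceil M\exp(-R_\alpha(\tilde P))\rceil$. Then (14) gives $F_\alpha(\log M,p)<d(p\|1/M)$ for all large $M$.
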